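# HOW CONSERVATIVE ARE MULTIPLE FISHER TESTS? A STAIRCASE FROM ŠIDÁK TO BONFERRONI

Claude

*Autonomous unpublished manuscript*

Baraud, Huet and Laurent (2003) test a linear hypothesis by running many Fisher tests whose levels $\alpha_m$ add up to $\alpha$. We determine the largest asymptotic size of such a procedure when the individual levels tend to zero. Under the condition on the levels that these authors use to bound the power, it equals Šidák's value $1-e^{-\alpha}$, for models of any dimensions and positions. Up to its numerical constant, this condition cannot be weakened. As smaller levels are allowed, the largest size climbs to Bonferroni's value $\alpha$ by an infinite sequence of jumps, whose positions and heights we identify. In geometric terms, caps of unequal radii cover a high-dimensional sphere better than equal caps only when the ratio of the radii reaches the square root of the dimension.

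*Key words and phrases.* Fisher test, multiple testing, Bonferroni inequality, Šidák inequality, unknown variance, partial covering.

## 1. Introduction.

Suppose that one observes

$$Y=f+\sigma\varepsilon,$$

where $\varepsilon$ is a standard Gaussian vector of $\mathbb R^n$ and both $f$ and $\sigma$ are unknown. To test that $f$ lies in a linear space $V$, Baraud, Huet and Laurent (2003) choose subspaces $S_m\subset V^\perp$, $m\in\mathcal M$. They run the Fisher test of $V$ against $V+S_m$ at level $\alpha_m$ and reject when at least one test does. Their procedure P1 simulates the common level $a_n$ that gives size $\alpha$. Their procedure P2 takes $\sum_m\alpha_m=\alpha$.

The guarantees they give, namely $a_n\ge\alpha/|\mathcal M|$ for P1 and size at most $\alpha$ for P2, come from the union bound. We ask whether some collection of models makes this bound sharp and, if not, what should replace it.

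If $\sigma$ were known, the acceptance regions would be convex and symmetric. The size would then be at most $1-\prod_m(1-\alpha_m)$, by Šidák (1967) for lines and by Royen (2014) in general. The argument of Kimball (1951) extends this to a common, independent variance estimator. Here, however, each test estimates the variance from its own residuals. The acceptance regions are nonconvex cones, and Šidák's inequality is false: the rejection regions can even be disjoint.

The closest earlier work concerns lines and equal levels, where the question is one of covering a sphere by congruent caps. Erdős, Few and Rogers (1964) showed that congruent balls of density one cover at most about 92% of a high-dimensional space. Zhang (2017) studied the union bound for caps and the limit law for random centers. Hoehner and Kur (2026) obtained the sharp proportion $1-1/e$ for antipodal pairs of congruent caps when $\log|\mathcal M|=o(\sqrt n)$. Their proof replaces caps by Gaussian slabs, and they explain why this reduction stops at that scale. Mulgund (2026) gives exact comparisons for Gaussian maxima, which correspond to a known variance.

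We treat models of different dimensions with unequal levels, as model selection requires. Let $N_m$ be the number of residual degrees of freedom of test $m$. Suppose that $\dim S_m\le N_m$, that $\max_m\alpha_m\to0$ and that $\alpha_m\ge\exp(-\rho_nN_m)$. With the functions $\Gamma_k$ of Section 2.3, the largest limiting size of P2 is as follows.

| Range of $\rho_n$ | Largest limiting size |
|---|---|
| $\rho_n=O(1)$ | $\Gamma_1(\alpha)=1-e^{-\alpha}$ |
| $\rho_n-\frac{k-2}{2}\log n\to\infty$ and $\rho_n\le\frac{k-1}{2}\log n+O(1)$, $k\ge2$ | $\Gamma_k(\alpha)=\alpha-\frac{\alpha^2}{2k}+O(\alpha^3)$ |
| $\rho_n/\log n\to\infty$ | $\alpha$ |

Condition $(\mathrm H_{\mathcal M})$ of Baraud, Huet and Laurent corresponds to $\rho_n=1/10$. It was introduced to control the constants in a power bound, and it turns out to mark the range of Šidák's correction.

The proof interpolates along a Brownian path, in the spirit of Pitt (1977). Its main step shows that two tests close to rejection have almost no negative correlation, which is reminiscent of the positivity principle for spin glasses [Talagrand (2011)].

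Section 2 describes the procedure. The main result is in Section 3 and its consequences are in Section 4. Sections 5–8 contain the proofs.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_m$ is the orthogonal projector onto $S_m$, $D_m=\dim S_m$ and $L_m=\log(1/\alpha_m)$. We write $x_\pm=\max(\pm x,0)$. The letter $C$ denotes a universal constant that may change between occurrences.

## 2. The testing procedure.

**2.1. Description of the rejection regions.** Under the null hypothesis the statistics depend only on the direction of the projection of $\varepsilon$ onto $V^\perp$. We therefore take $V=\{0\}$ and $\sigma=1$. For general $V$, here and in the table above, read $n-\dim V$ for $n$.

Then $N_m=n-D_m$, and test $m$ rejects on the cone

$$R_m=\{y:\ \|\Pi_my\|^2>c_m\|y\|^2\},$$

where $c_m$ is the upper $\alpha_m$-quantile of the Beta$(D_m/2,N_m/2)$ law. We denote the size and the total level by

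$$\mathcal S=\mathbb P\Big(\varepsilon\in\bigcup_mR_m\Big),\qquad\lambda=\sum_m\alpha_m .$$

**2.2. Two kinds of behavior under the null hypothesis.** Draw the $S_m$ independently and uniformly with prescribed dimensions. Given $\varepsilon$, the rejections are independent. Hence some collection with these dimensions satisfies

$$\mathcal S\ge1-\prod_m(1-\alpha_m)\ge1-e^{-\lambda}.\tag{1}$$

On the other hand, when $D_m=1$ the cone $R_m$ meets the sphere in two antipodal caps. For $\lambda<1$, Vitali's covering theorem gives finitely many disjoint such pairs, arbitrarily small and of total measure $\lambda$. For this collection $\mathcal S=\lambda$.

**2.3. Connection with covering in several rounds.** Suppose that a set of measure $z$ is still uncovered, and throw into it, at random, very small caps of total measure $a$. The uncovered measure becomes approximately

$$g_a(z)=ze^{-a/z},\qquad g_a(0)=0 .$$

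This suggests defining

$$\Gamma_k(\lambda)=1-\min\Big\{g_{\lambda_k}\circ\dots\circ g_{\lambda_1}(1):\ \lambda_j\ge0,\ \sum_j\lambda_j=\lambda\Big\}.$$

The function $g_a(z)$ increases with $z$, decreases with $a$, and is 1-Lipschitz in each variable. Since $g_b\circ g_a<g_{a+b}$ on $]0,1]$ for $a,b>0$, the sequence $\Gamma_k(\lambda)$ is strictly increasing. For example, $\Gamma_1(1)\approx0.632$ and $\Gamma_2(1)\approx0.736$.

From $z-a\le g_a(z)\le z-a+a^2/(2z)$ we get $\Gamma_k(\lambda)\to\lambda$ as $k\to\infty$ when $\lambda<1$. A Taylor expansion gives $\Gamma_k(\lambda)=\lambda-\lambda^2/(2k)+O(\lambda^3)$ as $\lambda\to0$.

## 3. The size of the test.

Let $F_m$ be the critical value of Fisher test $m$, and set

$$u_m=\frac{N_m+D_mF_m}{n},\qquad v_m=\frac{D_mN_m(F_m-1)_+^2}{nF_m}.$$

**THEOREM 1.** *Let $k\ge1$ and $K\ge2$. Assume that there are $k$ real numbers such that each interval $[Ku_m,\,v_m/K]$ contains at least one of them. Then*

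$$\mathcal S\le\Gamma_k(\lambda)+\frac{Ck(1+\lambda)}{\sqrt{\log K}} .$$

*When $k=1$, the remainder can be replaced by $C(1+\lambda)K^{-1/16}$.*

COMMENT. The assumption involves neither the number of models nor their positions. To interpret it, add independent noise of variance $T$ to the data. A rejection survives if $T\ll1/v_m$, while the nonconvexity of the acceptance region is negligible if $T\ll1/u_m$. Each test thus occupies an interval $[u_m,v_m]$ of scales. Tests that share a scale cannot avoid one another better than independent tests do.

Tests whose intervals are well separated can avoid one another, and the bound is then attained.

**PROPOSITION 1.** *Fix $k\ge1$ and $\lambda>0$. For each $n$, choose $k$ levels for one-dimensional models, with parameters $(u^{(j)},v^{(j)})$, $1\le j\le k$. Assume that $v^{(j)}/u^{(j)}\to\infty$ for all $j$ and $u^{(j+1)}/v^{(j)}\to\infty$ for $j<k$. Then there are collections of lines using only these levels, whose total level is at most $\lambda$ and tends to $\lambda$, and whose size tends to $\Gamma_k(\lambda)$.*

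## 4. Largest sizes.

**4.1. The range of Šidák's correction.** For $\rho>0$, consider the condition

$$(\mathrm H_\rho)\qquad\alpha_m\ge\exp(-\rho N_m)\quad\text{for all }m\in\mathcal M .$$

**COROLLARY 1.** (i) *Under $(\mathrm H_\rho)$, with $L_*=\min_mL_m$,*

$$\mathcal S\le1-e^{-\lambda}+C(1+\lambda)\big(e^{2\rho}/L_*\big)^{1/32}.$$

(ii) *Fix $\alpha\in\,]0,1[$. Prescribe the dimensions $D_m$ so that $|\mathcal M|\to\infty$ and $\log|\mathcal M|=O(\min_mN_m)$. Then the infimum of $|\mathcal M|a_n$ over all collections with these dimensions tends to $\log(1/(1-\alpha))$.*

COMMENTS. By (1), the bound in (i) is asymptotically attained for every choice of dimensions and levels. So, for bounded $\rho$ and vanishing individual levels, the budget $\alpha$ of P2 can be raised to $\log(1/(1-\alpha))$, and no further without looking at the positions of the models. The remainder decreases slowly, and we make no numerical claim for small samples.

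The bound also controls the familywise error for the hypotheses $\Pi_mf=0$, under any $f$. Indeed, let $W$ be the span of the models for which this hypothesis is true. Their statistics depend on $f$ only through $\|\Pi_{W^\perp}Y\|^2$, which is independent of $\Pi_WY$. They decrease with this variable, and it is stochastically smallest at $f=0$.

**4.2. The staircase.** Let $\rho_n\ge1/10$ and $\alpha\in\,]0,1[$. Call a sequence of collections *admissible* if $D_m\le n/2$, $\sum_m\alpha_m=\alpha$, $\max_m\alpha_m\to0$ and $(\mathrm H_{\rho_n})$ holds.

**COROLLARY 2.** *Let $k\ge1$.*

(i) *If $\rho_n-\frac{k-1}2\log n$ is bounded above, then every admissible sequence satisfies $\limsup\mathcal S\le\Gamma_k(\alpha)$.*

(ii) *If $\rho_n-\frac{k-1}2\log n\to\infty$, then some admissible sequence of collections of lines satisfies $\mathcal S\to\Gamma_{k+1}(\alpha)$.*

COMMENT. Together with (1), this gives the table of Section 1, the last row being a supremum over $k$. In particular, Šidák's bound fails as soon as $\rho_n\to\infty$, however slowly.

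**4.3. Caps of unequal radii.** Give the unit sphere of $\mathbb R^n$ its uniform probability measure.

**COROLLARY 3.** *Fix $\lambda>0$ and $k\ge1$. Consider finite families of caps of total measure at most $\lambda$, with angular radii at most $\pi/6$ and within a ratio $\kappa_n\ge1$ of one another. Assume that $\kappa_n=o(n^{k/2})$ and, if $k\ge2$, that $\kappa_n/n^{(k-1)/2}\to\infty$. Then the supremum of the measure of their union tends to $\Gamma_k(\lambda)$.*

COMMENT. The value $\Gamma_1$ is the one conjectured for congruent caps [see Hoehner and Kur (2026)]. The point of the corollary is the effect of unequal radii: each factor $\sqrt n$ in their ratio allows exactly one more round of covering.

## 5. Proof of Theorem 1.

We first state three lemmas about a single test, which are proved in Section 8. Drop the index $m$ and put $p=D/n$. Since $F=Nc/(D(1-c))$,

$$u=\frac{1-p}{1-c},\qquad v=\frac{n(c-p)_+^2}{c(1-c)} .$$

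When $c>p$, define

$$a=\frac{c-p}{c},\qquad b=\frac{c-p}{1-c}=u-1,\qquad A=a\Pi-b(I-\Pi),\qquad h(y)=\tfrac12\langle y,Ay\rangle .$$

Then $R=\{h>0\}$. Using $A^2=(a-b)A+abI$ and $ab=v/n$, we find

$$\operatorname{tr}A=-v,\quad\|A\|_{\rm op}\le u,\quad\operatorname{tr}A^2\le uv,\quad\|Ay\|^2=\frac vn\|y\|^2+2(a-b)h(y).\tag{2}$$

**LEMMA 1.** *There is a universal constant $C_0$ with the following properties.*

(i) *If $c>p$, then $\alpha\le2u/v$, $\ u\le e^{1+2L/N}$ and $N(1-1/u)^2\le v/u\le N$.*

(ii) *If $v/u\ge C_0$, the density of $h(\varepsilon)$ is at most $C\alpha e^{-x}$ at every $x\ge-3$, and $L\le\frac N2\log u+\log(Cn)$.*

(iii) *If $N\ge4C_0$, then $L\le v+C$.*

**LEMMA 2.** *Assume $v/u\ge C_0$. Let $U,U'$ be nonzero random vectors whose joint law is orthogonally invariant, and let $\psi$ be their angle. The probability that exactly one of them lies in $R$ is at most $C\alpha\sqrt v\,\mathbb E\psi$.*

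From now on $\varepsilon=B_1$, where $B$ is a Brownian motion in $\mathbb R^n$ with filtration $(\mathcal F_t)$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

**LEMMA 3.** *Let $s$ exceed a universal constant, and let $v/u\ge s^4$, $4\le\ell\le s$ and $0<\eta\le1$. Set*

$$\tau=\ell/v,\quad x=B_{1-\tau},\quad\zeta=\langle Ax,B_1-x\rangle,\quad\omega=\eta^{-1}\mathbf 1\{0<h(B_1)<\eta\},$$

$$G=\big\{v/2\le\|Ax\|^2\le2v,\ \ |\zeta-\ell|\le\ell/8,\ \ |h(x)+\zeta-\ell/2|\le2\big\}.$$

*Then:*

(i) $\mathbb E\big[\mathbb P(B_1\in R\,|\,x)^2\big]\le C\alpha/\ell$;

(ii) $\mathbb E\big[\omega\|AB_1\|^2\big]\le C\alpha v$ *and* $\mathbb E\big[\omega\|AB_1-\mathbf 1_GAx\|^2\big]\le C\alpha v/\ell$;

(iii) $\mathbb P(G)\le C\alpha$.

**5.1. Tests that share a scale.** Assume that $Ku_m\le1/T\le v_m/K$ for all $m$. We prove that, for every event $E\in\mathcal F_{1-T}$,

$$\mathbb P\Big(E,\ B_1\notin\bigcup_mR_m\Big)\ge g_\lambda(\mathbb P(E))-C(1+\lambda)K^{-1/16}.\tag{3}$$

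When $E$ is the sure event, this is the case $k=1$ of the theorem.

We may assume that $K$ is large. Put $s=K^{1/2}$, $r=s^{1/8}$ and $t_0=1-T$. Then

$$u_j/v_i\le s^{-4}\qquad\text{for all }i,j\in\mathcal M.\tag{4}$$

*Step 1. Interpolation.* Define

$$X_m(t)=\mathbb E_t\min\{r\,h_m(B_1)_+,1\},\qquad\omega_m=r\mathbf 1\{0<h_m(B_1)<1/r\}.$$

These martingales satisfy $dX_m=\langle w_m,dB\rangle$, where $w_m(t)=\mathbb E_t[\omega_mA_mB_1]$. Define also

$$Q_t=q_t(B_t),\qquad q_t(y)=\mathbb E\sum_m\big(h_m(y+B_1-B_t)+1\big)_+ .$$

Then $Q$ is a continuous martingale, $\sum_mX_m(t)\le Q_t$ and $\sum_m\mathbb E_t\omega_m\le rQ_t$. By Lemma 1(ii), $Q_0\le C\lambda$. Let $\nu=\inf\{t\ge0:Q_t\ge r\}\wedge1$. Doob's inequality gives $\mathbb P(\nu<1)\le C\lambda/r$.

Give test $m$ the switching time $\theta_m=1-r/v_m>t_0$, and set

$$I_t=\{m:\theta_m\le t\},\qquad X_0=\sum_{m\notin I_t}X_m,\qquad w_0=\sum_{m\notin I_t}w_m,$$

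$$\Psi_t=e^{-X_0(t)}\prod_{m\in I_t}(1-X_m(t))\in[0,1].$$

Since $I_{t_0}$ is empty and $\mathbb EX_0(t_0)\le\lambda$, Jensen's inequality gives

$$\mathbb E[\mathbf 1_E\Psi_{t_0}]\ge g_\lambda(\mathbb P(E)).$$

At time 1, $\Psi_1$ is the indicator that no test rejects, unless some $h_m(B_1)$ lies in $]0,1/r[$. By Lemma 1(ii), this exception has probability at most $C\lambda/r$.

The switch of test $m$ lowers $\Psi$ by at most $X_m(\theta_m)^2/2$. By Lemma 3(i) with $\ell=r$, the expected sum of these losses is at most $C\lambda/r$.

Between switches, Itô's formula shows that the drift of $\Psi$ is

$$\tfrac12\Psi\|w_0\|^2+\sum_{i\in I_t}\langle w_i,W_i\rangle,\qquad W_i=\gamma_iw_0+\sum_{j\in I_t\setminus\{i\}}\gamma_{ij}w_j .$$

Here $\gamma_i$ is $\Psi$ with the factor $1-X_i$ omitted, and $2\gamma_{ij}$ is $\Psi$ with the factors $1-X_i$ and $1-X_j$ omitted. All these coefficients lie in $[0,1]$.

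Stop $\Psi$ at $\nu\vee t_0$, which changes its final expectation on $E$ by at most $\mathbb P(\nu<1)$. Inequality (3) then follows from

$$\mathbb E\int_{t_0}^1\mathbf 1_{t<\nu}\sum_{i\in I_t}\langle w_i,W_i\rangle_-\,dt\le\frac{C(1+\lambda)}r,\tag{5}$$

which we prove in the next two steps.

*Step 2. Freezing the directions.* Let $G_i$ be the event of Lemma 3 for test $i$, with $\ell=s$ and $\eta=1/r$. Put $d_i=A_iB_{1-s/v_i}$. For $t\ge\theta_i$ we can write $w_i=\pi_id_i+e_i$, where

$$\pi_i=\mathbb E_t[\omega_i\mathbf 1_{G_i}]\ge0,\qquad e_i=\mathbb E_t\big[\omega_i(A_iB_1-\mathbf 1_{G_i}d_i)\big].$$

With $J=\|w_0\|+\sum_{j\in I_t}\|w_j\|$, we obtain

$$\langle w_i,W_i\rangle_-\le\pi_i\sum_{j\in\mathcal M}\langle d_i,w_j\rangle_-+\|e_i\|J.\tag{6}$$

For $t<\nu$ we have $\sum_i\mathbb E_t\omega_i\le r^2$, so the Cauchy–Schwarz inequality gives

$$\Big(\sum_{i\in I_t}\|e_i\|\Big)^2\le r^2\sum_{i\in I_t}\mathbb E_t\big[\omega_i\|A_iB_1-\mathbf 1_{G_i}d_i\|^2\big].$$

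The same bound holds for the $w_i$, with $\|A_iB_1\|^2$ on the right. Index $i$ belongs to $I_t$ during a time $r/v_i$. Lemma 3(ii) therefore yields

$$\mathbb E\int_{t_0}^1\mathbf 1_{t<\nu}\Big(\sum_{I_t}\|e_i\|\Big)^2dt\le\frac{C\lambda r^3}s,\qquad\mathbb E\int_{t_0}^1\mathbf 1_{t<\nu}\Big(\sum_{I_t}\|w_i\|\Big)^2dt\le C\lambda r^3 .$$

Up to time $\nu$, the process $X_0$ stays in $[0,r]$, has no drift and only jumps downward. Itô's formula for $(r-X_0)^2$ gives $\mathbb E\int_{t_0}^1\mathbf 1_{t<\nu}\|w_0\|^2dt\le r^2$.

By the Cauchy–Schwarz inequality again, the terms $\|e_i\|J$ contribute at most $C(1+\lambda)r^3/\sqrt s=C(1+\lambda)/r$ to (5).

*Step 3. Negative correlations are negligible.* Fix $i$ and $t\in[\theta_i,1[$. Write $\tau=s/v_i$, $x=B_{1-\tau}$, $d=d_i$ and $\zeta=\langle d,B_1-x\rangle$. We argue conditionally on $x$. We may assume $v_i/2\le\|d\|^2\le2v_i$, since otherwise $\pi_i=0$.

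Let $\mu\in[\tau/4,4\tau]$. By (2) and (4), for every $j$,

$$|h_j(\mu d)|\le16\tau^2u_jv_i\le16/s^2\le1 .$$

Hence, whenever $h_j(z)>0$,

$$h_j(z-\mu d)+1\ge-\mu\langle A_jz,d\rangle .$$

Take positive parts, average over $z=y+B_1-B_t$ and sum over $j$. This gives, simultaneously for all $\mu\in[\tau/4,4\tau]$,

$$H:=\sum_j\langle d,w_j(t)\rangle_-\le\frac{4r}\tau\,q_t(B_t-\mu d).\tag{7}$$

We now choose $\mu$ at random so that $B_t-\mu d$ is independent of $\zeta$. Put $\beta=1-(1-t)/\tau$, which lies in $[2/3,1]$. Gaussian regression gives

$$B_t=y_0+\beta\zeta d/\|d\|^2,$$

with $y_0$ independent of $\zeta\sim\mathcal N(0,\tau\|d\|^2)$. Let $\zeta'$ be a copy of $\zeta$, independent of $B$ given $x$, and set

$$B_t'=y_0+\beta\zeta'd/\|d\|^2=B_t-\mu d,\qquad\mu=\beta(\zeta-\zeta')/\|d\|^2 .$$

Given $x$, the vector $B_t'$ has the law of $B_t$. It is independent of $\zeta$, and hence of $G_i$.

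The event $\{|\zeta'|\le s/8\}$ has conditional probability at least $1/2$, because $\operatorname{Var}\zeta'\le2s$. On its intersection with $G_i$ we have $\zeta-\zeta'\in[3s/4,5s/4]$, so $\mu\in[\tau/4,4\tau]$. By (7),

$$\mathbb E[\mathbf 1_{G_i}H\,|\,x]\le\frac{8r}\tau\,\mathbb E[\mathbf 1_{G_i}q_t(B_t')\,|\,x]=\frac{8r}\tau\,\mathbb P(G_i\,|\,x)\,Q_{1-\tau}.$$

Now $\pi_i\le r\,\mathbb E_t\mathbf 1_{G_i}$, and $t<\nu$ implies $Q_{1-\tau}\le r$. With Lemma 3(iii), we get

$$\mathbb E[\mathbf 1_{t<\nu}\pi_iH]\le8r^3\,\mathbb P(G_i)/\tau\le Cr^3\alpha_i/\tau .$$

Integrate over $[\theta_i,1]$, which has length $r\tau/s$, and sum over $i$. The first terms in (6) contribute at most $C\lambda r^4/s\le C\lambda/r$. This proves (5), and hence (3).

**5.2. Several scales.** Let $x_1,\dots,x_k$ be the numbers in the theorem, which we may take positive. Assume that $K$ is large and put $K'=(\log K)^8$.

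For each $j$, consider the points $y=x_jK'^{2i}$, $i\ge0$, that lie in $[x_j,x_j\sqrt K]$. There are at least $\log K/(4\log K')$ of them, and the windows $[y/K',yK'[$ are disjoint. For one of them, say $y_j$, the tests with $v_m$ in the window therefore have total level at most $C\lambda/\sqrt{\log K}$. Discard these tests for each $j$. This changes the size by at most $Ck\lambda/\sqrt{\log K}$.

Relabel so that $y_1\le\dots\le y_k$. Put each remaining test in group $j$, where $j$ is the largest index with $y_j\le v_m$. Such an index exists and satisfies $y_j\ge Ku_m$, because one of the $y$'s lies in $[Ku_m,v_m/\sqrt K]$. Thus

$$K'u_m\le y_j\le v_m/K'\ \text{ in group }j,\qquad v_m\le y_j/K'\ \text{ in the groups before }j .$$

Let $\lambda_j$ be the total level of group $j$. Let $z_j$ be the probability that no test in the first $j$ groups rejects, with $z_0=1$.

For a nonempty group $j$, set $T=1/y_j$. Let $E$ be the event that $B_{1-T}$ avoids the rejection regions of the earlier groups. These regions are cones, so $\mathbb P(E)=z_{j-1}$.

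The angle between $B_{1-T}$ and $B_1$ is at most $\pi\|B_1-B_{1-T}\|/\|B_1\|$, whose mean is at most $C\sqrt T$. By Lemma 2, replacing $B_{1-T}$ by $B_1$ changes $E$ on an event of probability at most $C\lambda/\sqrt{K'}$. Applying (3) to group $j$, with $K'$ in place of $K$, gives

$$z_j\ge g_{\lambda_j}(z_{j-1})-C(1+\lambda)/\sqrt{\log K}.$$

This is trivially true for an empty group. The maps $g_a$ are increasing and 1-Lipschitz, so the errors add up under iteration. Since $\sum_j\lambda_j\le\lambda$, the theorem follows. ∎

## 6. Proof of Proposition 1.

Let $\lambda_1,\dots,\lambda_k$ attain the minimum defining $\Gamma_k(\lambda)$. Denote the $k$ levels by $\alpha^{(j)}$. They tend to zero by Lemma 1(i). The corresponding caps have radii $\psi_j$ with $\sin^2\psi_j\le1/u^{(j)}$.

We choose the lines in $k$ rounds. Let $\Omega$ be the symmetric subset of the sphere left uncovered after $j-1$ rounds, and let $z$ be its measure. Draw $M_j=\lfloor\lambda_j/\alpha^{(j)}\rfloor$ independent uniform points of $\Omega$, and test the lines through them at level $\alpha^{(j)}$. If $z=0$, any lines will do.

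Let $U$ be uniform on the sphere, and let $U'$ be uniform in the cap of radius $\psi_j$ around $U$. Put $\chi(y)=\mathbb P(U'\in\Omega\,|\,U=y)$. Each new test covers $y$ with probability $\alpha^{(j)}\chi(y)/z$. Since $e^{-t\chi}\le e^{-t}+1-\chi$ for $t\ge0$, the expected uncovered measure after round $j$ is at most

$$\int_\Omega e^{-M_j\alpha^{(j)}\chi(y)/z}\,dy\le g_{M_j\alpha^{(j)}}(z)+\mathbb P(U\in\Omega,\ U'\notin\Omega).$$

The last term vanishes for $j=1$. For $j>1$, Lemma 2 bounds it by $C\lambda\max_{i<j}(v^{(i)}/u^{(j)})^{1/2}$, which tends to zero.

Some choice of lines therefore leaves uncovered a measure at most $g_{\lambda_j}(z)+o(1)$. After $k$ rounds, $\mathcal S\ge\Gamma_k(\lambda)-o(1)$. Theorem 1, applied with the points $(u^{(j)}v^{(j)})^{1/2}$, gives the reverse inequality. ∎

## 7. Proof of Corollaries 1, 2 and 3.

**7.1. Proof of Corollary 1.** We may assume that $e^{2\rho}/L_*$ is below a small universal constant. Then $N_m\ge L_*/\rho\ge4C_0$, and Lemma 1 gives $v_m\ge L_*/2$ and $u_m\le e^{1+2\rho}$. Part (i) is the case $k=1$ of Theorem 1, with $K^2=L_*/(2e^{1+2\rho})$.

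For (ii), fix $0<\lambda<\log(1/(1-\alpha))$. By (i), the common level $\lambda/|\mathcal M|$ eventually gives size less than $\alpha$ for every collection, so $|\mathcal M|a_n\ge\lambda$. By (1), some collection has $a_n\le1-(1-\alpha)^{1/|\mathcal M|}$. ∎

**7.2. Proof of Corollary 2.** Since $N_m\ge n/2$, Lemma 1(i) gives

$$nu_m/8\le v_m\le nu_m\qquad\text{whenever }u_m\ge2.\tag{8}$$

(i) By Lemma 1, $\max_mu_m=O(n^{k-1})$ and $w=\min(n,\min_mv_m)\to\infty$. Set

$$K=w^{1/(4k)},\qquad x_1=w/K,\qquad x_{j+1}=x_j\,n/(8K^2).$$

Then $x_k/K=8^{1-k}\sqrt w\,n^{k-1}\ge\max_mu_m$ for large $n$. Given $m$, let $j\le k$ be the first index with $x_j\ge Ku_m$.

If $j=1$, then $x_1\le v_m/K$. If $j>1$, then $u_m>w/K^2\ge2$, and (8) gives $x_j\le nu_m/(8K)\le v_m/K$. So Theorem 1 applies with $K\to\infty$.

(ii) Let $w\to\infty$ slowly. Choose $k+1$ levels for lines by

$$v^{(1)}=w,\qquad u^{(j)}=w^jn^{j-2}\quad(2\le j\le k+1).$$

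By (8), $u^{(1)}\le2$ and the assumptions of Proposition 1 hold. By Lemma 1, the first level has $L\le w+C$, and the others have

$$\frac LN\le\frac{k-1}2\log n+\frac{k+1}2\log w+o(1).$$

Thus $(\mathrm H_{\rho_n})$ holds if $w$ grows slowly enough. Apply Proposition 1 with $\lambda=\alpha$, then raise one level by $o(1)$ to make the total exactly $\alpha$. ∎

**7.3. Proof of Corollary 3.** A single cap with center $e$ and radius $\psi$ corresponds to the half-cone $\{h>0,\ \langle y,e\rangle>0\}$, with $D=1$ and $c=\cos^2\psi$.

Theorem 1 and Proposition 1 remain true for half-cones, the level being the measure of the cap. Indeed, $h\le0$ on $e^\perp$. The ramp functions in Section 5.1 and in the proof of Lemma 2 therefore stay locally Lipschitz when multiplied by $\mathbf 1\{\langle y,e\rangle>0\}$. This multiplies $\omega_m$ by the same indicator. Every error term is then bounded by the estimate for the full cone, whose level is twice as large.

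Here $u=(1-1/n)/\sin^2\psi\ge2$, so (8) holds and $\max u_m/\min u_m=o(n^k)$. Take

$$x_1=n\min_mu_m/(8K),\qquad x_{j+1}=x_j\,n/(8K^2).$$

If $K\to\infty$ slowly, then $x_k\ge K\max u_m$, and the upper bound follows as in Section 7.2.

For the lower bound, use Proposition 1 with $u^{(j)}=4(wn)^{j-1}$, $1\le j\le k$. For $k=1$ the radii are equal. For $k\ge2$ their ratio is at most $C(wn)^{(k-1)/2}$, which is below $\kappa_n$ if $w\to\infty$ slowly. ∎

## 8. Proof of the lemmas.

**8.1. Proof of Lemma 1.** (i) By (2), $h(\varepsilon)$ has mean $-v/2$ and variance at most $uv/2$. Chebyshev's inequality gives $\alpha\le2u/v$. Next,

$$\alpha\le\Lambda:=\mathbb Ee^{h(\varepsilon)}=(c/p)^{D/2}u^{-N/2}\le(e/u)^{N/2},$$

which bounds $u$. Finally, $v/u=N(1-1/u)^2/c$ and $1-1/u\le c\le1$.

(ii) By exponential tilting, the density of $h(\varepsilon)$ is $\Lambda e^{-x}\tilde f(x)$. Here $\tilde f$ is the density of $Z_1-Z_2$, for independent variables

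$$Z_1=\mu\chi^2_D/D,\qquad Z_2=\mu\chi_N^2/N,\qquad\mu=n(c-p)/2 .$$

This difference is centered, with variance

$$\varsigma^2=2\mu^2\Big(\frac1D+\frac1N\Big)=\frac{vc}{2pu}\ge\frac v{2u}.$$

Both $\varsigma$ and $N$ are large when $C_0$ is large. We claim that

$$\tilde f\le C/\varsigma\ \text{ on }[-3,\infty[,\qquad\tilde f\ge1/(C\varsigma)\ \text{ on }[0,1].\tag{9}$$

If $D\ge2$, then $\tilde f$ is log-concave. A log-concave density with mean 0 and variance 1 is at most 1 everywhere, and is bounded below by a positive universal constant on $[-1/9,1/9]$ [Lovász and Vempala (2007), Lemma 5.5 and Theorem 5.14]. This gives (9).

If $D=1$, then $\mu\le\varsigma\le2\mu$. The density of $Z_2$ increases on $[0,3\mu/4]$, so it is at most $4/\mu$ on $[0,\mu/2]$. The density of $Z_1$ is at most $C/\mu$ on $[\mu/4,\infty[$. Splitting the convolution at $Z_2=\mu/2$ gives the upper bound. For the lower bound, the density of $Z_1$ is at least $1/(C\mu)$ on $]0,3\mu]$, and $\mathbb P(Z_2\le2\mu)\ge1/2$.

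Integrating over $[0,1]$ gives $\alpha\ge\Lambda/(C\varsigma)$, and the density bound follows from (9). The bound on $L$ follows from $\Lambda\ge u^{-N/2}$ and $\varsigma\le n$.

(iii) Suppose first that $v/u\ge C_0$. The inequality $\log t\le t-1$ gives $-\log\Lambda\le v/2$. If $c\le2p$, then $\varsigma^2\le v$. If $c>2p$, then $v\ge nc/4\ge c/(4p)$, so $\varsigma^2\le2v^2$. In both cases

$$L\le v/2+\log(C\varsigma)\le v+C.$$

If $v/u<C_0$, raise $c$ until $v/u=C_0$, which increases $L$. At the new threshold, (i) and $N\ge4C_0$ give $u\le2$ and $v\le2C_0$. Hence $L\le C$. ∎

**8.2. Proof of Lemma 2.** We use the standard bound of noise sensitivity by surface area [compare Ledoux (1994)]. Normalize the vectors and condition on $\psi$. The pair then has the law of $(U_0,U_\psi)$, where $U_t=U\cos t+W\sin t$ and $(U,W)$ is a uniform orthonormal pair.

The process $Z_t=\|\Pi U_t\|^2$ is stationary, and

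$$\mathbb E\big[|Z_0'|\,\big|\,U\big]\le2\sqrt{Z_0(1-Z_0)/(n-1)} .$$

Approximate $\mathbf 1_{]c,1]}$ by linear ramps on $[c,c+\eta]$, integrate the derivative along $[0,\psi]$, and let $\eta\to0$. The probability to be bounded is at most

$$2\psi f_Z(c)\sqrt{c(1-c)/(n-1)},$$

where $f_Z$ is the Beta density of $Z_0$.

Write $h(\varepsilon)=\frac12(a+b)\|\varepsilon\|^2(Z-c)$, where $Z$ has density $f_Z$ and is independent of $\|\varepsilon\|$. Since $\mathbb P(\|\varepsilon\|^2\le2n)\ge1/2$, Lemma 1(ii) gives

$$\tfrac12\,\mathbb P\Big(c<Z<c+\frac\eta{n(a+b)}\Big)\le\mathbb P(0<h(\varepsilon)<\eta)\le C\alpha\eta .$$

Thus $f_Z(c)\le C\alpha n(a+b)$. We conclude with the identity $n(a+b)^2c(1-c)=v$. ∎

**8.3. Proof of Lemma 3.** Write $z=B_1$, $\Delta=z-x$ and $\xi=h(\Delta)+\ell/2$, so that

$$h(z)=h(x)+\zeta-\ell/2+\xi.\tag{10}$$

The assumptions give $\tau\le\tau u\le s^{-3}$, $\ \tau^2uv\le s^{-2}$ and $n\ge s^4$. Let $\varpi$ denote either $\omega$ or $\mathbf 1\{h(z)>0\}$.

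*Step 1. The endpoint.* We have

$$\mathbb E\big[\varpi\big(1+h(z)^2+(\|z\|^2-n)^2/n\big)\big]\le C\alpha .$$

The first two terms are handled by Lemma 1(ii). For the third, when $\varpi=\mathbf 1\{h(z)>0\}$, use its independence from $\|z\|$. When $\varpi=\omega$, a change of scale gives, for $t=\pm1/(4\sqrt n)$,

$$\mathbb E\big[\omega e^{t(\|z\|^2-n)}\big]=e^{-tn}(1-2t)^{-n/2}\,\eta^{-1}\,\mathbb P\big(0<h(z)<(1-2t)\eta\big)\le C\alpha ,$$

which implies the claim. The last identity in (2) now yields

$$\mathbb E\big[\varpi(\|Az\|^2/v-1)^2\big]\le C\alpha s^{-4}.\tag{11}$$

In particular $\mathbb E[\varpi\|Az\|^2]\le C\alpha v$, which is the first half of (ii).

*Step 2. The increment.* We can write $\Delta=\tau z+\sqrt{\tau(1-\tau)}\,g$, with $g$ standard Gaussian and independent of $z$. Therefore

$$\xi=\tau^2h(z)+\frac{\tau\ell}2+\tau\sqrt{\tau(1-\tau)}\,\langle Az,g\rangle+\tau(1-\tau)\Big(h(g)+\frac v2\Big),$$

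$$\zeta-\ell=2\tau h(z)+\sqrt{\tau(1-\tau)}\,\langle Az,g\rangle-2\xi .$$

Take second moments in $g$, then use (2) and Step 1. This gives

$$\mathbb E[\varpi\|A\Delta\|^2]\le C\alpha vs^{-3},\qquad\mathbb E[\varpi\xi^2]\le C\alpha s^{-2},\qquad\mathbb E[\varpi(\zeta-\ell)^2]\le C\alpha\ell.\tag{12}$$

Let $G_0$ be defined like $G$, with its last condition replaced by $|\xi|\le1$. Markov's inequality, (11) and (12) give $\mathbb E[\varpi\mathbf 1_{G_0^c}]\le C\alpha/\ell$.

By (10), $G_0\cap\{\omega>0\}\subset G$. Since $t\le2+(t-1)^2$ for all real $t$, on $\{\omega>0\}$ we have

$$\|Az-\mathbf 1_GAx\|^2\le\|A\Delta\|^2+2v\mathbf 1_{G_0^c}+v(\|Az\|^2/v-1)^2 .$$

This proves the second half of (ii).

*Step 3. Proof of* (i). The quantity to be bounded equals $\mathbb E[\mathbf 1\{h(z)>0\}\,\mathbb P(z\in R\,|\,x)]$. By Step 2 and Lemma 1(ii), the event $G_0^c\cup\{h(z)>\ell/8\}$ contributes at most $C\alpha/\ell$.

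Outside this event, $\|Ax\|^2\le2v$ and, by (10), $h(x)\le1-\ell/4\le0$. Given such an $x$, the variable $h(B_1)$ has mean at most $-\ell/2$ and variance at most $2\ell+1$. Hence $\mathbb P(z\in R\,|\,x)\le C/\ell$.

*Step 4. Proof of* (iii). Condition on values of $(x,\zeta)$ for which $G$ holds, and put $d=Ax$. Then

$$\Delta=\zeta d/\|d\|^2+\sqrt\tau\,g^\perp,$$

where $g^\perp$ is standard Gaussian in $d^\perp$. Expand $h(\Delta)$ into three terms:

- The constant term is at most $Cs^2u/v\le Cs^{-2}$ in absolute value.
- The linear term is centered, with variance at most $Cs^3u^2/v^2\le Cs^{-5}$.
- The quadratic term has mean $-\ell/2+O(\tau u)$ and variance at most $\tau^2uv\le s^{-2}$.

Hence $\mathbb E[\xi^2\,|\,x,\zeta]\le Cs^{-2}$, and $|\xi|\le1$ with conditional probability at least $1/2$. By (10) and Lemma 1(ii),

$$\mathbb P(G)\le2\,\mathbb P(|h(z)|\le3)\le C\alpha .\qquad∎$$
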